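\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\hTTE}{\widehat{\mathrm{TTE}}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\LARGE Analyzing Experiment Roll-outs Using One Projection}\\[.4cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Staggered roll-outs vary treatment exposure over time, and this variation can reveal the total treatment effect when units interfere with one another. For linear models of interference, Boyarsky, Namkoong, and Pouget-Abadie proved an identification theorem and two theorems bounding the error of least squares. We derive all three from the classical projection form of the normal equations and one scalar variance inequality. The argument uses no duality, matrix inverse, or covariance matrix. It allows singular designs and improves the bounds for the total treatment effect by a factor of $4K$, where $K$ is the number of parameters. Next, we show that in the model as originally stated, the theorem on time-invariant noise needs no variance calculation: whenever the effect is identified, its estimate is exact. We conclude by replacing a computer algebra calculation for complete graphs with an explicit weight vector.
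\end{abstract}

\section{Introduction}

Online platforms usually release a new feature in stages, treating a larger share of participants in each period. When one participant's treatment affects the outcomes of others, these stages show how the system behaves at several levels of exposure. The experimenter would like to use them to learn the \emph{total treatment effect} (TTE), the difference between treating everyone and treating no one.

\citet{BNP}, henceforth BNP, study this question for a linear additive model, and their theory consists of three theorems. The first identifies the TTE whenever the vector defining it lies in the row span of the design matrix. The second and third bound the error of least squares under time-invariant and time-varying noise. BNP prove the first by linear programming duality. For the other two they start from the basic inequality for least squares, pass to a supremum over a unit ball, and bound the top eigenvalue of the noise covariance.

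We give one short proof of all three theorems. The normal equations say that the error in the fitted values is the projection of the noise onto the column span of the design. Each error of interest is therefore a weighted sum of noise terms, and it is enough to know the length of the weight vector. For time-invariant noise, even this is more than is needed. The model contains unit effects, so the noise already lies in the column span and leaves no error in the estimated TTE.

In Section~\ref{sec:setting}, we describe the model and recall the guarantees of BNP. In Section~\ref{sec:results}, we state our results. In Section~\ref{sec:discussion}, we compare the available arguments. Appendix~\ref{sec:proofs} contains complete proofs.

\subsection*{Related work}

The closest arguments come from classical linear model theory. BNP's identification theorem is the invariance of estimable functions, a notion due to \citet{Bose}. We use the textbook projection proof \citep[Section~1.4]{Scheffe}. It is shorter than BNP's, but it is not ours, and we do not improve on it. Projecting an unbiased weight vector is also a standard way to prove the Gauss--Markov theorem \citep{Scheffe,Freedman}, and \citet{CZ} study the resulting regression weights in causal inference.

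For the error bounds, BNP adapt \citet[Theorem~2.2]{RH}. The shortest alternative we know is the standard fixed-design calculation (see, e.g., \citealp{Bach}), which inverts the Gram matrix and takes a trace against the noise covariance. Our general proof is a pared-down form of that calculation. Our separate proof for time-invariant noise avoids it altogether, by applying the familiar fact that unit effects absorb time-invariant errors \citep[Chapter~10]{Wooldridge}. We have not seen this consequence for BNP's theorem recorded.

Our weights for the complete graph follow the idea of \citet{CEY}, who estimate the TTE by extrapolating period averages along the roll-out. The failure of identification when the treated fraction is constant is an instance of the aliasing described by \citet[Proposition~1]{Watson}.

\section{Setting}
\label{sec:setting}

There are $N$ units and $T$ periods. A roll-out is a random sequence $Z^1\le\dots\le Z^T$ of assignments in $\{0,1\}^N$, drawn independently of the noise. We write $\norm{\cdot}$ for the Euclidean norm and $\spn(A)$ for the column span of a matrix $A$.

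\paragraph{Outcome model}
The potential outcome of unit $i$ in period $t$ is
\begin{equation}\label{eq:model}
Y_i^t(z)=\alpha_i^\star+\gamma_t^\star+\psi^\star_{g(i,t)}+\tau^\star z_i+\eta^{\star\top}f_i(z)+\epsilon_{i,t}.
\end{equation}
Here the grouping $g$ and the exposure features $f_i$ are known, and $f_i(\mathbf 0)=0$. Collect the parameters in $\theta^\star=(\alpha^\star,\gamma^\star,\psi^\star,\tau^\star,\eta^\star)\in\R^K$ and stack the observations $Y_i^t(Z^t)$ in $Y\in\R^{NT}$. Then
\begin{equation}\label{eq:linear}
Y=X\theta^\star+\epsilon,
\qquad
\TTE:=\frac1N\sum_{i=1}^N\bigl(Y_i^t(\mathbf 1)-Y_i^t(\mathbf 0)\bigr)=c^\top\theta^\star,
\end{equation}
where $X\in\R^{NT\times K}$ is determined by the roll-out and $c=(0,0,0,1,\frac1N\sum_i f_i(\mathbf 1))$ in the same blocks as $\theta^\star$. Our two theorems use only \eqref{eq:linear}. They therefore also cover versions of \eqref{eq:model} in which some effects are dropped or merged into an intercept.

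\paragraph{Estimator}
Let $\htheta$ be any solution of the normal equations $X^\top X\theta=X^\top Y$, and set $\hTTE=c^\top\htheta$. When $X^\top X$ is non-singular, this is the estimator of BNP.

\paragraph{Noise}
BNP consider the following two regimes, with $0<\sigma^2<\infty$.

\begin{assumption}[Time-invariant noise]\label{as:fixed}
We have $\epsilon_{i,t}=\epsilon_i$, where $\epsilon_1,\dots,\epsilon_N$ are independent and centered, with variances at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Time-varying noise]\label{as:indep}
The $NT$ variables $\epsilon_{i,t}$ are independent and centered, with variances at most $\sigma^2$.
\end{assumption}

Put $m=T$ under Assumption~\ref{as:fixed} and $m=1$ under Assumption~\ref{as:indep}. BNP's Theorem~1 states that $c^\top\theta$ takes exactly one value on the solutions of the normal equations if $c\in\spn(X^\top)$. Their Theorems~2 and~3 state, under Assumptions~\ref{as:fixed} and~\ref{as:indep} respectively, that
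\begin{equation}\label{eq:bnp}
\begin{aligned}
\frac{1}{NT}\,\E\norm{X\htheta-X\theta^\star}^2&\le \frac{4Km\sigma^2}{NT},\\
\E(\hTTE-\TTE)^2&\le 4Km\sigma^2\norm{c}^2\,\E\bigl[\lambda_{\min}(X^\top X)^{-1}\bigr].
\end{aligned}
\end{equation}

\section{Identification and Estimation}
\label{sec:results}

We first express the estimation error as a weighted sum of the noise, which settles identification. We then bound the size of that sum. Throughout, $P$ is the orthogonal projection onto $\spn(X)$, and $\E_X$ is expectation conditional on $X$.

\subsection{Identification by Projection}

The condition $c\in\spn(X^\top)$ says that some weighting $v$ of the observed covariates reproduces $c$. Least squares uses the projection of that weighting, whichever solution $\htheta$ is chosen. We prove the following result in Section~\ref{pf:id}.

\begin{theorem}\label{thm:id}
Under \eqref{eq:linear}, suppose that $c=X^\top v$ for some $v\in\R^{NT}$, and let $w=Pv$. Then
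\[
\{c^\top\theta: X^\top X\theta=X^\top Y\}=\{\TTE+w^\top\epsilon\}.
\]
\end{theorem}

\noindent In particular, the set is a singleton, which is BNP's Theorem~1.

\subsection{Error Bounds for the Total Treatment Effect}

Let $\lambda_+$ be the smallest positive eigenvalue of $X^\top X$. The next result treats both noise regimes together. Its proof is in Section~\ref{pf:var}.

\begin{theorem}\label{thm:var}
Under \eqref{eq:linear} and either Assumption~\ref{as:fixed} or Assumption~\ref{as:indep},
\begin{equation}\label{eq:pred}
\E_X\norm{X\htheta-X\theta^\star}^2\le m\sigma^2\rank(X).
\end{equation}
If $c\in\spn(X^\top)$, then also
\begin{equation}\label{eq:mse}
\E_X(\hTTE-\TTE)^2\le \frac{m\sigma^2\norm{c}^2}{\lambda_+}.
\end{equation}
\end{theorem}

Averaging over the roll-out gives BNP's Theorems~2 and~3. Since $\rank(X)\le K$, the bound \eqref{eq:pred} yields the first line of \eqref{eq:bnp} without the factor $4$. If $X^\top X$ is almost surely non-singular, then $c\in\spn(X^\top)$ and $\lambda_+=\lambda_{\min}(X^\top X)$, so \eqref{eq:mse} yields the second line without the factor $4K$. Otherwise the right side of that line is infinite.

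Allowing singular designs matters here. If every column of \eqref{eq:model} is kept, the unit indicators and the period indicators both sum to the all-ones vector, so $\lambda_{\min}(X^\top X)=0$. The bound \eqref{eq:mse} is finite whenever the condition of Theorem~\ref{thm:id} holds.

\subsection{Exact Recovery with Unit Effects}

BNP state their Theorem~2 for the model \eqref{eq:model}, in which time-invariant noise merely changes $\alpha_i^\star$ to $\alpha_i^\star+\epsilon_i$. The TTE does not involve these coefficients. This gives a still simpler proof of that theorem, with a stronger conclusion (see Section~\ref{pf:exact}).

\begin{proposition}\label{prop:exact}
Consider the model \eqref{eq:model}, possibly with some period or group effects dropped. Suppose that $\epsilon_{i,t}=\epsilon_i$ and $\E\epsilon_i^2\le\sigma^2$. Then
\[
\frac1{NT}\,\E\norm{X\htheta-X\theta^\star}^2\le\sigma^2\le\sigma^2\frac KN,
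\]
and $\hTTE=\TTE$ whenever $c\in\spn(X^\top)$.
\end{proposition}

\noindent The noise need not be independent or centered. For models without unit effects, Theorem~\ref{thm:var} remains available.

\subsection{Estimation on a Complete Graph}

To obtain explicit rates, BNP specialize to $N\ge2$ units with
\begin{equation}\label{eq:complete}
Y_i^t(z)=\alpha^\star+\tau^\star z_i+\eta^\star f_i(z)+\epsilon_{i,t},
\qquad f_i(z)=\frac1{N-1}\sum_{j\ne i}z_j,
\end{equation}
so that $c=(0,1,1)$. Their Lemmas~1 and~2 give mean squared errors of order at most $1/N$ and $1/(NT)$ in the two noise regimes, using Mathematica to find the asymptotic eigenvalues of $X^\top X$. We can instead write down the weights. Define the treated fractions, their mean, and their variance over time by
\[
\pi_t=\frac1N\sum_{i=1}^N Z_i^t,\qquad
\bar\pi=\frac1T\sum_{t=1}^T\pi_t,\qquad
V=\frac1T\sum_{t=1}^T(\pi_t-\bar\pi)^2 .
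\]

\begin{proposition}\label{prop:complete}
In the model \eqref{eq:complete}, $c\in\spn(X^\top)$ if and only if $V>0$. In that case the weights of Theorem~\ref{thm:id} are
\[
w_{i,t}=\frac{\pi_t-\bar\pi}{NTV}.
\]
Consequently $\hTTE=\TTE$ under Assumption~\ref{as:fixed}, and $\E_X(\hTTE-\TTE)^2\le\sigma^2/(NTV)$ under Assumption~\ref{as:indep}.
\end{proposition}

\noindent Section~\ref{pf:complete} gives the proof and deduces BNP's two rates, for every allocation that treats a positive fraction of new units after the first period.

\section{Discussion}
\label{sec:discussion}

We have obtained BNP's identification and estimation theorems from one projection. We close by describing what the argument saves and where it cannot be sharpened.

\paragraph{Comparison of proofs}
Relative to BNP, we dispense with the pair of linear programs and their duals, the basic inequality, the supremum over the unit ball, and the spectral bound on the noise covariance. We also bound the error in the TTE directly. BNP pass through the prediction error, which is the source of their factor $K$.

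Relative to the textbook arguments, the gain differs across the three theorems. For BNP's Theorem~1, we match the classical proof. For their Theorem~3, and for Theorem~2 without unit effects, the gain is modest: the scalar inequality \eqref{eq:noise} replaces the inverse, the covariance matrix, and the trace. For Theorem~2 in its stated model, the variance calculation disappears entirely.

\paragraph{Sharpness}
As a statement about general $X$ and $c$, Theorem~\ref{thm:var} has the best possible constants. Suppose that all noise variances equal $\sigma^2$. Under Assumption~\ref{as:indep}, inequality \eqref{eq:noise} is an equality. Under Assumption~\ref{as:fixed}, it is an equality on $\spn(X)$ if each unit's covariates are constant over time. In these cases \eqref{eq:pred} is attained. If $c$ is also an eigenvector of $X^\top X$ for $\lambda_+$, then $w=Xc/\lambda_+$ and \eqref{eq:mse} is attained.

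\appendix

\section{Proof of Results in Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}
\label{pf:id}

The normal equations say that $Y-X\theta=\epsilon-X(\theta-\theta^\star)$ is orthogonal to $\spn(X)$. By the definition of orthogonal projection, they are equivalent to
\begin{equation}\label{eq:proj}
X(\theta-\theta^\star)=P\epsilon .
\end{equation}
A solution exists because $P\epsilon\in\spn(X)$. If $c=X^\top v$, every solution satisfies $c^\top(\theta-\theta^\star)=v^\top P\epsilon=w^\top\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}
\label{pf:var}

Condition on $X$, which does not change the law of $\epsilon$. For every fixed $u\in\R^{NT}$,
\begin{equation}\label{eq:noise}
\E_X(u^\top\epsilon)^2\le m\sigma^2\norm{u}^2 .
\end{equation}
Indeed, variances of independent terms add. The left side is therefore at most $\sigma^2\sum_{i,t}u_{i,t}^2$ under Assumption~\ref{as:indep}. Under Assumption~\ref{as:fixed} it is at most $\sigma^2\sum_i(\sum_t u_{i,t})^2\le T\sigma^2\norm{u}^2$, by Cauchy--Schwarz.

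\paragraph{Prediction error}
Let $q_1,\dots,q_r$ be an orthonormal basis of $\spn(X)$. By \eqref{eq:proj} and \eqref{eq:noise},
\[
\E_X\norm{X\htheta-X\theta^\star}^2=\sum_{j=1}^r\E_X(q_j^\top\epsilon)^2\le m\sigma^2r .
\]

\paragraph{Error in the TTE}
Take $v$ and $w=Pv$ as in Theorem~\ref{thm:id}. Write $w=Xa$ with $a$ orthogonal to $\ker X=\ker X^\top X$, so that $\norm{w}^2\ge\lambda_+\norm{a}^2$. Then
\[
\norm{w}^2=v^\top w=c^\top a\le\norm{c}\,\norm{w}/\sqrt{\lambda_+},
\]
and hence $\norm{w}^2\le\norm{c}^2/\lambda_+$. Since $\hTTE-\TTE=w^\top\epsilon$, taking $u=w$ in \eqref{eq:noise} gives \eqref{eq:mse}. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{pf:exact}

Let $b=(\epsilon_1,\dots,\epsilon_N,0,\dots,0)\in\R^K$. The first $N$ columns of $X$ are the unit indicators, so $K\ge N$, $Xb=\epsilon$, and $c^\top b=0$. Thus $P\epsilon=\epsilon$, and \eqref{eq:proj} gives
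\[
\E\norm{X\htheta-X\theta^\star}^2=\E\norm{\epsilon}^2\le NT\sigma^2 .
\]
If $c=X^\top v$, it also gives $\hTTE-\TTE=v^\top Xb=c^\top b=0$. \qed

\subsection{Proof of Proposition~\ref{prop:complete}}
\label{pf:complete}

Row $(i,t)$ of $X$ is $(1,Z_i^t,f_i(Z^t))$, and
\begin{equation}\label{eq:count}
Z_i^t+(N-1)f_i(Z^t)=N\pi_t .
\end{equation}
If $V=0$, this shows that $(-N\bar\pi,1,N-1)\in\ker X$. That vector has inner product $N\neq 0$ with $c$, so $c\notin\spn(X^\top)$.

Now let $V>0$ and put $v_{i,t}=(\pi_t-\bar\pi)/(NTV)$. The rows of period $t$ average to $(1,\pi_t,\pi_t)$, so
\[
X^\top v=\sum_{t=1}^T\frac{\pi_t-\bar\pi}{TV}\,(1,\pi_t,\pi_t)=(0,1,1)=c .
\]
By \eqref{eq:count}, $v$ lies in $\spn(X)$, and so $w=Pv=v$. Under Assumption~\ref{as:fixed}, $w^\top\epsilon=\sum_i\epsilon_i\sum_t w_{i,t}=0$. Under Assumption~\ref{as:indep}, apply \eqref{eq:noise} with $\norm{w}^2=1/(NTV)$. \qed

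\paragraph{Case of a completely randomized roll-out}
For a fixed allocation $\vec p=(p_1,\dots,p_T)$, let $s_t=p_1+\dots+p_t$, so that $\pi_t=\lfloor Ns_t\rfloor/N$. Define $V(\vec p)$ in the same way as $V$, with $s_t$ in place of $\pi_t$. It is positive if $p_t>0$ for some $t\ge2$. Since $|\pi_t-s_t|\le1/N$, the triangle inequality for standard deviations gives $\sqrt V\ge\sqrt{V(\vec p)}-1/N$. Hence $V\ge V(\vec p)/4$ once $N\ge2/\sqrt{V(\vec p)}$. The mean squared error is then zero under Assumption~\ref{as:fixed} and at most $4\sigma^2/(NT\,V(\vec p))$ under Assumption~\ref{as:indep}.

\end{document}
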